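# Lattice Polyhedra and the Growth of Denominators

Claude

*Autonomous unpublished manuscript*

**Abstract** The integrality theorem for lattice polyhedra rests on two assumptions about the matrix: consecutiveness and supermodular characteristic. We ask whether they are necessary, and what is lost without them. Fix an integer matrix whose rows are indexed by a finite lattice $L$. Consider the polytopes defined by $n$ copies of it on $L^n$, with integral submodular right-hand sides and nonnegative integral bounds. We show that all these polytopes are integral if and only if the axioms of Gröflin and Hoffman hold. In general, the largest denominator of a vertex is bounded, $\Theta(n)$, $2^{\Theta(n)}$ or $2^{\Theta(n\log n)}$. We characterize each case, as well as half-integrality. We also determine when integer optimization over these polytopes takes polynomial time with a separation oracle. In all other cases, deterministic algorithms need exponentially many oracle calls. Under modular characteristic, any one maximal chain of $L$ decides all these questions.

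## 1 Introduction

An integrality theorem for polytopes of the form

$$\{x \mid Ax\le f,\ c\le x\le d\}$$

trades assumptions on the matrix against assumptions on the right-hand side. If $f$, $c$ and $d$ may be arbitrary integral vectors, the exact condition on an integer matrix $A$ is total unimodularity, by the theorem of Hoffman and Kruskal [11]. If $f$ is required to be submodular, many more matrices give integral polytopes. Polymatroid intersection and the submodular flows of Edmonds and Giles [6] are the standard examples.

The *lattice polyhedra* of Hoffman and Schwartz [12] and of Gröflin and Hoffman [8] provide a sufficient condition that covers these examples. We investigate in what sense this condition is also necessary.

### 1.1 Lattice polyhedra

Let $(L,\preceq,\wedge,\vee)$ be a finite lattice with least element $m$ and greatest element $M$. A function $f$ on $L$ is *submodular* if $f(i)+f(j)\ge f(i\wedge j)+f(i\vee j)$ for all $i,j$, and *modular* if equality always holds. Throughout, $A$ is a nonzero integer matrix with entries $\chi(i,e)$, where $i\in L$ and $e$ ranges over a finite set $E$.

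**Definition 1** The pair $(A,L)$ satisfies the *Gröflin–Hoffman axioms* if all entries of $A$ lie in $\{-1,0,1\}$ and, for all $i,j,k\in L$ and $e\in E$,

(C1) $i\prec j\prec k$ and $\chi(i,e)=\chi(k,e)\neq0$ imply $\chi(j,e)=\chi(i,e)$,

(C2) $i\prec j$ implies $\chi(i,e)\chi(j,e)\ge0$,

(C3) $\chi(i,e)+\chi(j,e)\le\chi(i\wedge j,e)+\chi(i\vee j,e)$.

A pair with (C1) and (C2) is *consecutive*. Property (C3) is called *supermodular characteristic*, or *modular characteristic* if it always holds with equality.

**Theorem 1 ([8])** *Suppose that the axioms hold, that $f$ is submodular, and that $f,c,d$ are integral. If $c\ge0$ or the characteristic is modular, then all vertices of $\{x\mid Ax\le f,\ c\le x\le d\}$ are integral.*

The literal converse is false, since the rows of any totally unimodular matrix can be ordered as a chain. But Theorem 1 gives more than integrality for one matrix. The axioms survive when we place $n$ copies of $A$ side by side on the product lattice $L^n$. The copies may therefore be coupled by any submodular function without loss of integrality. Our question is which pairs $(A,L)$ have this stronger property, and how badly it fails for the others.

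*Our contribution.* We prove that this property is equivalent to the axioms, and that six copies are enough to detect any violation (Theorem 3). This is part of a classification of all pairs $(A,L)$, with no restriction on the integer entries or on the finite lattice.

- The largest denominator of a vertex has one of exactly four growth rates in $n$ (Theorem 2).
- The pairs that always give half-integral polytopes form four explicit classes (Theorem 4).
- Integer optimization with a separation oracle is either polynomial or needs exponentially many calls (Theorem 5). For $\{-1,0,1\}$-matrices, it is polynomial precisely under the axioms.

These results assume $c\ge0$. Theorem 6 treats bounds of arbitrary sign.

## 2 Preliminaries and Definitions

We write $[n]=\{1,\dots,n\}$ and $x(S)=\sum_{s\in S}x_s$. Unit vectors are denoted by $\varepsilon_s$, the all-ones vector by $\mathbf 1$, and the largest absolute value of an entry of $A$ by $\Delta$. Constants in asymptotic notation may depend on $(A,L)$.

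*Powers and denominators.* A *polytope of order $n$* is a set

$$P=\Big\{x\in\mathbb R^{[n]\times E}\ \Big|\ \sum_{k\in[n],\,e\in E}\chi(i_k,e)\,x_{k,e}\le f(i)\ \ \forall i\in L^n,\quad c\le x\le d\Big\},\tag{1}$$

where $f:L^n\to\mathbb Z$ is submodular and $0\le c\le d$ are integral. We denote the coefficient vector of row $i$ by $\chi(i)$. For a rational vector $x$, let $\operatorname{den}(x)$ be the least positive integer $q$ such that $qx$ is integral. Define

$$\delta(n)=\max\{\operatorname{den}(x)\mid x\text{ is a vertex of a polytope of order }n\}.$$

Variables can be switched off by setting both bounds to zero, so $\delta$ is nondecreasing. All our constructions use only one column from each copy of $A$.

Very small pairs already generate the classical examples. The column $(0,1)$ on a two-element chain gives submodular polyhedra intersected with boxes. The column with values $0,1,-1,0$ on $\emptyset,\{u\},\{v\},\{u,v\}$ gives submodular flows on $n$ disjoint arcs. The device of fixing a lattice and passing to its powers is familiar from submodular function minimization [15]. Bounded denominators have been studied in a similar spirit for multiflows [10].

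*Traces.* Read a column of $A$ upwards along a nonempty chain of $L$, and collapse each run of equal entries to a single entry. We call the resulting sequence a *trace*. Its *jumps* are the differences of successive entries. A *subword* is obtained by deleting entries and collapsing again, so every subword of a trace is a trace. We will use three conditions.

(T1) Every trace has at most two jumps, and if it has two, they have the same absolute value.

(T2) There is a number $\mu\in\mathbb Q$ such that every trace with more than one jump is a multiple of $(0,1,0)$ or of $(\mu-1,\mu,\mu+1)$.

(T3) Every trace has the form $(a)$, $(a,a\pm1)$ or $(0,\pm1,0)$.

Note that (T2) implies (T1), and that one $\mu$ must serve all columns. We say that $(A,L)$ has *type* $\omega$ if every trace is a subword of $\pm(0,1,0)$ or of $\pm\omega$. Type $(0,1,0)$ means exactly that $A$ is a consecutive $\{-1,0,1\}$-matrix.

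*The reduction of Fujishige and Peis.* Suppose that the axioms hold with modular characteristic, that rows $m$ and $M$ vanish, and that no column vanishes. Suppose also that two rows differ whenever one element covers the other, which is property $(*)$ of [7]. Fujishige and Peis [7] show that $L$ is then automatically distributive. From the jumps along an arbitrary maximal chain, they construct a digraph in which the rows of $A$ are the signed cuts of a ring family. Their reading of jumps as the ends of arcs is our starting point. Under (T1), the same reading gives a bidirected graph together with one side constraint.

*Half-integral polytopes.* The closest results that we know outside the axioms concern nondecreasing supermodular columns with values in $\{0,1,2\}$. Vande Vate [17] proved that fractional matroid matching polytopes are half-integral. Chang, Llewellyn and Vande Vate [4] studied the more general 2-lattice polyhedra. These matrices have type $(0,1,2)$, one of the four classes in Theorem 4, and the sufficiency proof for that class is essentially the known one. We are not aware of earlier converses or growth classifications.

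*Restriction to sublattices.* The next lemma allows us to discard unwanted rows.

**Lemma 1** *Let $K$ be a distributive sublattice of $L^n$, let $g:K\to\mathbb Z$ be submodular, and let $H\in\mathbb Z$. Then $g$ extends to a submodular function $f:L^n\to\mathbb Z$ with $f\ge H$ outside $K$.*

*Proof* Add the least and greatest elements of $L^n$ to $K$, with value $H$, if they are missing. This preserves the hypotheses. Let $r$ be the rank function of $K$, which is modular and strictly increasing. For $j\in L^n$, let $j^+$ be the least element of $K$ above $j$, and $j^-$ the greatest one below $j$. Choose an integer $R\ge0$ such that $g+Rr$ is nondecreasing and $\min g+R\ge H$. Put

$$f(j)=g(j^+)+R\,\big(r(j^+)-r(j^-)\big).\tag{2}$$

We have $(i\vee j)^+=i^+\vee j^+$ and $(i\wedge j)^+\preceq i^+\wedge j^+$. Hence $j\mapsto(g+Rr)(j^+)$ is submodular. Dually, $j\mapsto-r(j^-)$ is submodular. Finally, $j^-=j^+=j$ on $K$, and $j^-\prec j^+$ elsewhere. ∎

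For large $H$, the rows outside $K$ are redundant on the box. Thus a submodular function on a distributive sublattice is enough to specify a polytope of order $n$.

*Chain matrices.* A *chain matrix* is a matrix $B$ in which each column, read from the first row to the last and collapsed, is a trace. Let $\partial B$ be the matrix of differences of successive rows of $B$. Its nonzero entries are the jumps.

**Lemma 2** *Let $B$ be a chain matrix with $n$ columns.*

*(i) If the columns of $B$ are independent and $Bx$ is integral, then $\delta(n)\ge\operatorname{den}(x)$.*

*(ii) If the columns of $\partial B$ are independent and $\partial Bx$ is integral, then $\delta(n+1)\ge\operatorname{den}(x)$.*

*Proof* (i) Realize column $k$ of $B$ by a weakly increasing sequence in the $k$th copy of $L$. The rows of $B$ then correspond to a chain in $L^n$. After adding an integral vector, we may assume $x\ge0$. Use the entries of $Bx$ as right-hand sides on this chain. Every function on a chain is submodular, so Lemma 1 applies. For a large enough box, $x$ is a vertex.

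(ii) Append a constant column whose value is a nonzero entry of $A$. Choose the new variable so that the first row evaluates to zero, and apply (i). ∎

Under (C3), all fractional vertices come from chain matrices. The proof is the usual uncrossing argument [6, 12].

**Lemma 3** *Assume (C3). Let $x$ be a point of the polytope (1), and let $F\neq\emptyset$ be the set of its nonintegral coordinates. After restriction to $F$, the rows $\chi(i)$ that are tight at $x$ are spanned by a chain of tight rows. If $x$ is a vertex, then $Bx_F$ is integral for some nonsingular $|F|\times|F|$ chain matrix $B$.*

*Proof* Let $s(i)=f(i)-\chi(i)x\ge0$. If $i$ and $j$ are tight, then

$$0\le s(i\wedge j)+s(i\vee j)\le-\big(\chi(i\wedge j)+\chi(i\vee j)-\chi(i)-\chi(j)\big)x\le0 .$$

So the tight elements are closed under meet and join. Since $x_F>0$, we also obtain

$$\chi(i)_F+\chi(j)_F=\chi(i\wedge j)_F+\chi(i\vee j)_F .\tag{3}$$

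Let $C$ be a maximal chain of tight elements. A tight $i\notin C$ is incomparable with some $j\in C$. Both $i\wedge j$ and $i\vee j$ are comparable with $j$, and with every element of $C$ that is comparable with $i$. Induction on the number of incomparable elements of $C$, together with (3), gives the first claim.

No bound is tight on $F$. At a vertex, the restricted rows of $C$ therefore have rank $|F|$. Let $B$ consist of $|F|$ independent ones, in the order of $C$. ∎

We also need a standard fact about bidirected graphs (see, e.g., [2]).

**Lemma 4** *If every column of a nonsingular integer matrix $N$ has $\ell_1$-norm at most $2$, then all entries of $N^{-1}$ lie in $\{0,\pm\frac12,\pm1\}$.*

*Proof* Row $s$ of $N^{-1}$, say $v$, spans the space of vectors orthogonal to all columns other than $s$. This space is defined by equations $v_p=0$ and $v_p=\pm v_q$, which the sign vector of $v$ satisfies as well. So $v=t\operatorname{sgn}(v)$ for some $t>0$. Multiplying by column $s$ gives $t\in\{1,\frac12\}$. ∎

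## 3 The growth of denominators

**Theorem 2** *Let $A$ be a nonzero integer matrix with rows indexed by a finite lattice $L$. Then*

$$\delta(n)=\begin{cases}
O(1)&\text{if (C3) and (T2) hold,}\\
\Theta(n)&\text{if (C3) and (T1) hold, but (T2) fails,}\\
2^{\Theta(n)}&\text{if (C3) holds, but (T1) fails,}\\
2^{\Theta(n\log n)}&\text{if (C3) fails.}
\end{cases}$$

All four cases occur for a single $\{-1,0,1\}$-column. On a three-element chain, the columns $(-1,0,1)$, $(1,0,1)$ and $(0,1,-1)$ give the first three. The indicator of the nonempty subsets of a two-element set gives the last. The first case also contains columns such as $(1,2,3)$, which are not half-integral.

We prove the upper bounds in Section 3.1 and the lower bounds in Sections 3.2 and 3.3.

### 3.1 Upper bounds

Cramer's rule and Hadamard's inequality give $\delta(n)\le2^{O(n\log n)}$ for every pair.

Now assume (C3). By Lemma 3, it suffices to bound $\operatorname{den}(x)$ when $Bx$ is integral and $B$ is a nonsingular $k\times k$ chain matrix with $k\le n|E|$. The first row of $B$ together with $\partial B$ forms a matrix with the same determinant as $B$. Its columns have $\ell_1$-norm at most $2\Delta|L|$. Hence

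$$\operatorname{den}(x)\le|\det B|\le(2\Delta|L|)^k=2^{O(n)} .$$

*The linear bound.* Assume (T1) as well. Let $h_s$ be the first jump of column $s$, or $1$ if the column is constant. Every $h_s$ divides $D=(2\Delta)!$. Put $y_s=h_sx_s$ and $\lambda_s=B_{1s}/h_s$. Let $N$ arise from $\partial B$ by dividing each column $s$ by $h_s$. Then $Ny$ and $\lambda^Ty$ are integral. Moreover, $N$ is a $\{-1,0,1\}$-matrix of rank $k-1$ with at most two nonzero entries per column.

Choose a column $t$ whose deletion from $N$ leaves a nonsingular matrix. By Lemma 4, there are half-integral vectors $y^0$ and $z$ with

$$Ny^0=Ny,\quad y^0_t=0,\qquad Nz=0,\quad z_t=1,\quad\|z\|_\infty\le2 .$$

Thus $y=y^0+y_tz$. The number $\sigma=\lambda^Tz$ is nonzero because $B$ is nonsingular. Both $q=2D\sigma$ and $qy_t=2D(\lambda^Ty-\lambda^Ty^0)$ are integers. It follows that $2qy$ and $2qDx$ are integral, so

$$\operatorname{den}(x)\le4D^2|\sigma| .\tag{4}$$

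Since $|\sigma|\le2\Delta k$, we get $\delta(n)=O(n)$.

*The constant bound.* Assume (T2), and let $\tau_s$ be the sum of column $s$ of $N$. From $Nz=0$ we obtain

$$\sigma=\sum_s\Big(\lambda_s-\frac{\mu-1}{2}\,\tau_s\Big)z_s .$$

A multiple of $(0,1,0)$ has $\lambda_s=\tau_s=0$. A multiple of $(\mu-1,\mu,\mu+1)$ has $\lambda_s=\mu-1$ and $\tau_s=2$. So columns with two jumps contribute nothing to the sum.

Let $Z$ be the support of $z$. The columns of $N$ in $Z$ have rank $|Z|-1$, so at least $|Z|-1$ rows are nonzero on $Z$. Each such row has at least two nonzero entries in $Z$, because $Nz=0$. Hence at most two columns in $Z$ have fewer than two jumps. This gives $|\sigma|\le4\Delta+2|\mu-1|$, and (4) yields $\delta(n)=O(1)$.

### 3.2 Lower bounds from chains

We use repeatedly that $\operatorname{den}(x)\ge1/|x_s|$ whenever $x_s\ne0$. A chain matrix $B$ will be specified by its first row and by $\partial B$.

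*Linear growth.* Suppose that (T1) holds and (T2) fails. Every trace with two jumps has the form $(a,a+h,a)$ or is an arithmetic progression. So one of the following cases occurs.

In the first case, there is a trace $(a,a+h,a)$ with $a\ne0$. For $n\ge2$, let the first row be constantly $a$, and let $\partial B$ have the columns

$$h(\varepsilon_1-\varepsilon_2),\ \dots,\ h(\varepsilon_n-\varepsilon_{n+1}),\ h(\varepsilon_1-\varepsilon_{n+1}).$$

The kernel of $\partial B$ is spanned by $z=(1,\dots,1,-1)$, and $Bz=a(n-1)\mathbf 1$. Lemma 2(i), applied to $z/(a(n-1))$, gives

$$\delta(n+1)\ge|a|(n-1).\tag{5}$$

In the second case, there are traces $h(\mu-1,\mu,\mu+1)$ and $h'(\mu'-1,\mu',\mu'+1)$ with $\mu\ne\mu'$. Assign them alternately to the edges of a cycle on $[2n]$, where $n\ge 2$. An edge $\{u,v\}$ of the first kind gives a column with first entry $h(\mu-1)$ and differences $h(\varepsilon_u+\varepsilon_v)$. The second kind is treated likewise. The kernel of $\partial B$ is spanned by the vector $z$ with entries $1/h$ and $-1/h'$ on the two kinds of edges. As $Bz=n(\mu-\mu')\mathbf 1$, Lemma 2(i) gives $\delta(2n)\ge n|h(\mu-\mu')|$.

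*Exponential growth.* Suppose that (T1) fails. Assume first that some trace $(a,a+p,a+p+q)$ has $|p|\ne|q|$. Reversing the order of $L$ reverses all traces and does not change $\delta$, so we may assume $|q|<|p|$. Let the first row be constantly $a$. Let $\partial B$ be the $n\times n$ bidiagonal matrix with $p$ on the diagonal and $q$ just below it. The vector with entries $x_k=(-q/p)^{k-1}$ satisfies $\partial Bx=p\varepsilon_1$. By Lemma 2(ii), $\delta(n+1)\ge|p/q|^{n-1}$.

Otherwise, there is a trace with three jumps of equal absolute value. If two successive jumps had the same sign, deleting the entry between them would put us in the previous case. So the trace is $(a,a+h,a,a+h)$. Let the first row again be constantly $a$. Let $\partial B$ have $3n$ rows and, for each $k\in[n]$, the three columns

$$h(\varepsilon_{3k-2}-\varepsilon_{3k-1}+\varepsilon_{3k}),\qquad h(\varepsilon_{3k-2}-\varepsilon_{3k}),\qquad h(\varepsilon_{3k-1}-\varepsilon_{3k+1}),$$

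where $\varepsilon_{3n+1}=0$. In the system $\partial Bx=h\varepsilon_1$, rows $3k-1$ and $3k$ force the three variables with index $k$ to have a common value $\xi_k$. The remaining rows say that $2\xi_1=1$ and $2\xi_k=\xi_{k-1}$ for $k\ge2$. The unique solution is $\xi_k=2^{-k}$, so $\delta(3n+1)\ge2^n$.

### 3.3 Pairs without supermodular characteristic

A single violation of (C3) allows us to simulate completely arbitrary right-hand sides. The violation is used to force two sets to be complementary, an idea familiar from hardness proofs for valued constraints [5].

**Lemma 5** *If (C3) fails, then there is a trace $(\alpha,\beta)$ with the following property. For every function $g:2^{[k]}\to\mathbb Z$ and all integral bounds $0\le c\le d$, the polytope*

$$\{x\in\mathbb R^k\mid\alpha\,x([k]\setminus S)+\beta\,x(S)\le g(S)\ \ \forall S\subseteq[k],\quad c\le x\le d\}\tag{6}$$

*becomes a polytope of order $2k$ when suitable fixed integer coordinates are appended.*

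*Proof* Choose $e\in E$ and $p,q\in L$ with

$$\gamma=\chi(p,e)+\chi(q,e)-\chi(p\wedge q,e)-\chi(p\vee q,e)\ge1 .$$

Then $Q=\{p\wedge q,p,q,p\vee q\}$ is a four-element Boolean lattice on which column $e$ is not constant. Pick $i\prec j$ in $Q$ such that $\alpha=\chi(i,e)$ differs from $\beta=\chi(j,e)$.

We work on $K=\{i,j\}^k\times Q^k$ and use column $e$ in every copy. The elements of $K$ correspond to triples $(S,U,V)$ of subsets of $[k]$. Here $S$ marks the entries equal to $j$ in the first block. The sets $U$ and $V$ mark the entries $\succeq p$ and $\succeq q$ in the second block. The coefficients in the second block sum to $\ell(U,V)-\gamma|U\cap V|$, where $\ell$ is integral and modular.

Take an integer $G\ge\max|g|$, put $W=2Gk$, and fix each variable of the second block at $2W$. Define

$$\tilde g(S,U,V)=g(S)-2G(|S|+|V|-k)^2+W|S\triangle U|+2W\ell(U,V)+\gamma W(k-|U|-|V|).$$

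The mixed second differences of $g$ are at most $4G$. Those of the quadratic term, in any two coordinates of $(S,V)$, equal $-4G$. The third term is submodular and the last two are modular. So $\tilde g$ is submodular, and Lemma 1 applies.

Write $\bar V=[k]\setminus V$, so that $|U\triangle\bar V|=k-|U|-|V|+2|U\cap V|$. Moving the fixed variables to the right, row $(S,U,V)$ becomes

$$\alpha\,x([k]\setminus S)+\beta\,x(S)\le g(S)-2G(|S|-|\bar V|)^2+W|S\triangle U|+\gamma W|U\triangle\bar V| .$$

Since $(|S|-|\bar V|)^2\le k\,(|S\triangle U|+|U\triangle\bar V|)$, the right-hand side is at least $g(S)$. It equals $g(S)$ when $U=\bar V=S$. These rows therefore define (6). ∎

Thus every system with coefficients in $\{\alpha,\beta\}$ and integral right-hand sides is available. We combine this with a theorem of Alon and Vũ [1]: there are nonsingular $k\times k$ matrices $X$ with entries in $\{0,1\}$ such that some entry $(X^{-1})_{sr}$ has absolute value $k^{(1/2+o(1))k}$.

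The system $Xx+y\varepsilon_r=0$, $x_s=1$ has a $\{0,1\}$-matrix and a unique solution, in which $y=-1/(X^{-1})_{sr}$. Put a zero row on top of its matrix, and replace $0$ and $1$ by $\alpha$ and $\beta$. Then append a constant column with a nonzero value from $\{\alpha,\beta\}$. The resulting matrix is nonsingular, as one sees by subtracting its first row from the others. Extend $(x,y)$ so that the first row evaluates to zero. All rows then take integral values. After an integral translation, this vector is a vertex of a polytope (6) in dimension $k+2$. Hence

$$\delta(2k+4)\ge k^{(1/2+o(1))k}.$$

Since $\delta$ is nondecreasing, this completes the proof of Theorem 2. ∎

## 4 Integral and half-integral polytopes

We can now prove the converse of Theorem 1.

**Theorem 3** *The following are equivalent: (a) $\delta(n)=1$ for all $n$; (b) $\delta(6)=1$; (c) $(A,L)$ satisfies the Gröflin–Hoffman axioms.*

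*Proof* The axioms pass from $(A,L)$ to the matrix in (1). So (c) implies (a) by Theorem 1, and (a) implies (b).

Assume (b). Lemma 2 with a single column shows that all entries and all jumps have absolute value at most $1$. This gives (C2). By (5) with $n=3$, there is no trace $\pm(1,0,1)$, which gives (C1).

If (C3) failed, Lemma 5 would apply with $\{\alpha,\beta\}=\{0,t\}$ and $t=\pm1$. The three inequalities $t(x_r+x_s)\le t$, for $1\le r<s\le3$, define a polytope in $[0,1]^3$ with the vertex $(\frac12,\frac12,\frac12)$. This contradicts $\delta(6)=1$. ∎

**Theorem 4** *We have $\delta(n)\le2$ for all $n$ if and only if (C3) holds and $(A,L)$ has one of the types*

$$(-1,0,1),\qquad(0,1,2),\qquad(2,1,0),\qquad(0,2,0).$$

*Proof* For sufficiency, let $B$ and $x_F$ be as in Lemma 3. For the first three types, we add one row to $\partial B$:

- for $(-1,0,1)$, the sum of the first and last rows of $B$;
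- for $(0,1,2)$, the first row of $B$;
- for $(2,1,0)$, the last row of $B$.

The resulting matrix is nonsingular and maps $x_F$ to an integral vector. Inspection of the subwords shows that its columns have $\ell_1$-norm at most $2$. By Lemma 4, $x_F$ is half-integral.

For type $(0,2,0)$, divide each column of $B$ by its nonzero value, which is $\pm1$ or $\pm2$. The result has consecutive ones in each column and is totally unimodular. Again $2x_F$ is integral.

For necessity, Theorem 2 gives (C3) and (T2). Lemma 2 bounds all entries and jumps by $2$ in absolute value. In the rest of the proof, traces are listed up to sign. Those with two jumps are among

$$(0,1,0),\quad(0,2,0),\quad(-1,0,1),\quad(0,1,2),\quad(2,1,0).$$

Those with one jump and no zero are among $(-1,1)$, $(1,2)$ and $(2,1)$. Each of the matrices

$$\begin{pmatrix}-1&2\\1&2\end{pmatrix},\quad\begin{pmatrix}1&2\\2&1\end{pmatrix},\quad\begin{pmatrix}1&2\\2&0\end{pmatrix},\quad\begin{pmatrix}2&0\\1&2\end{pmatrix}$$

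has an inverse with an entry of denominator $3$ or $4$. By Lemma 2(i), none of them is a chain matrix, even after negating columns.

If $(-1,1)$ is a trace, the first matrix excludes the entries $\pm2$, and the type is $(-1,0,1)$. So assume that it is not a trace. If $(1,2)$ is a trace, then $(2,1)$ and $(2,0)$ are not, and the type is $(0,1,2)$. Symmetrically, if $(2,1)$ is a trace, the type is $(2,1,0)$. In the remaining case every trace with one jump contains a zero, and the type is $(0,2,0)$. ∎

For a $\{-1,0,1\}$-matrix, (T2) is equivalent to type $(-1,0,1)$. For these matrices, bounded denominators therefore imply half-integrality.

## 5 Integer optimization

Fix $(A,L)$. The *integer problem* is to maximize $w^Tx$ over the integer points of a polytope (1), or to report that there are none. The input consists of integral vectors $c,d,w$ and a bound on $|f|$, all in binary, together with two oracles. The first returns $f(i)$ for a given $i\in L^n$. The second takes a rational point of the box and returns some violated row $i$, or reports that there is none. An algorithm must be correct whichever violated row is returned.

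**Theorem 5** *If (C3) and (T3) hold, the integer problem is solvable in oracle-polynomial time. Otherwise, every deterministic algorithm needs $2^{\Omega(n)}$ oracle calls in the worst case, even when all numbers are bounded by a polynomial in $n$.*

For $\{-1,0,1\}$-matrices, (T3) is equivalent to consecutiveness. So among these matrices, the polynomial cases are exactly those of Definition 1.

### 5.1 The polynomial case

We restore integrality by fixing a constant number of linear forms, in the spirit of [3]. Let $E_0$ be the set of columns that have no trace with two jumps. Along every maximal chain, a column $e\in E_0$ changes at most once, by $\eta_e=\chi(M,e)-\chi(m,e)\in\{0,\pm1\}$. A column outside $E_0$ has trace $\pm(0,1,0)$ on some maximal chain. It therefore vanishes at $m$ and $M$, and all its traces are subwords of $\pm(0,1,0)$. For $e\in E_0$, put $t_e(x)=\sum_kx_{k,e}$.

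**Observation 1** *For every $b\in\mathbb Z^{E_0}$, all vertices of $P_b=\{x\in P\mid t(x)=b\}$ are integral.*

*Proof* Suppose that a vertex $x$ has a nonempty set $F$ of nonintegral coordinates. Restricted to $F$, the chain from Lemma 3 and the rows $t_e$ together have rank $|F|$. They take integral values on $x_F$.

Replace the chain rows after the first by their successive differences. Subtract $\sum_{e\in E_0}\chi(m,e)t_e$ from the first chain row. A column $(k,e)$ with $e\in E_0$ now has at most one nonzero entry in the chain rows, equal to $\eta_e$. It also has an entry $1$ in row $t_e$. Negate row $t_e$ whenever $\eta_e=1$.

Every column now has at most one entry $1$, at most one entry $-1$, and no other nonzero entry. So the matrix is totally unimodular and $x_F$ is integral, a contradiction. ∎

Consequently, $P$ has an integer point with $w^Tx\ge\theta$ if and only if the polytope $t(\{x\in P\mid w^Tx\ge\theta\})$ contains an integer point. This polytope lies in the fixed-dimensional space $\mathbb R^{E_0}$.

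We use two results from [9, Chapter 6] about rational polytopes with a known bound on their facet complexity. First, separation and finding an optimal vertex are oracle-polynomially equivalent. Second, in fixed dimension, a separation oracle suffices to find an integer point, or show that none exists, in oracle-polynomial time.

The first result provides a separation oracle for the projection. The second, with binary search on the integer $\theta$, finds the optimal value and a corresponding $b$. An optimal vertex of $P_b$ then solves the problem.

### 5.2 The exponential case

We hide a set in the right-hand side, following the lower bounds for matroid parity [14, 16] and exact matroid intersection [13]. Let $\mathcal T$ be the family of all $k$-subsets of $[2k]$. For each $\mathcal F\subseteq\mathcal T$, we construct an instance of order at most $6k$. The instances share their bounds, their objective and a threshold, and they have three properties.

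1. Some feasible integer point reaches the threshold if and only if $\mathcal F\ne\mathcal T$.
2. Each value $f(i)$ depends on the membership in $\mathcal F$ of at most one set.
3. Removing a set from $\mathcal F$ does not decrease $f$.

Run an algorithm on the instance $\mathcal F=\mathcal T$. Each oracle call asks for or returns at most one row. If there are fewer than $\binom{2k}{k}$ calls, then some $T\in\mathcal T$ affects none of these rows. All answers remain valid for $\mathcal T\setminus\{T\}$, so the algorithm is wrong on one of the two instances. This gives the lower bound.

It remains to construct the instances. We use the same constants $G$, $H$ and $R$ in Lemmas 1 and 5 for all $\mathcal F$. They can be chosen polynomial in $k$. Properties 2 and 3 will then be immediate from (2) and the definition of $\tilde g$. Below, square brackets around a statement denote its indicator.

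*Case 1: (C3) fails, or some trace $(\alpha,\beta)$ has $|\beta-\alpha|\ge2$.* In the first alternative, take $(\alpha,\beta)$ from Lemma 5. We use the system (6) on $[0,1]^{2k}$. Complementing $S$ exchanges $\alpha$ and $\beta$ and preserves submodularity, so we may assume $h=\beta-\alpha>0$. Put

$$g(S)=\alpha k+h\min(|S|,k)-[S\in\mathcal F].$$

In the first alternative, Lemma 5 realizes this system. In the second, $g$ is submodular. Indeed, the last term can decrease

$$g(S+r)+g(S+s)-g(S)-g(S+r+s)$$

only if $|S|=k-1$, and then by at most $2$. For such $S$, the middle term contributes $h\ge2$. So Lemma 1 realizes the system on a product of two-element chains.

The rows $S=\emptyset$ and $S=[2k]$ say that $\alpha\mathbf 1^Tx\le\alpha k$ and $\beta\mathbf 1^Tx\le\beta k$. Choose a nonzero $\nu\in\{\alpha,\beta\}$, and take the objective $\nu\mathbf 1^Tx$ with threshold $\nu k$. A feasible integer point reaches the threshold exactly if it is the incidence vector of some $T\in\mathcal T$. That vector is feasible exactly if $T\notin\mathcal F$.

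*Case 2: all jumps are $\pm1$, and (T3) fails.* Every trace takes at most two values, so there is a trace $(a,a\pm1,a)$ with $a\ne0$. We realize it on a chain $0\prec1\prec2$ and work in a power of this chain, with variables in $[0,1]$. The substitution $x\mapsto\mathbf 1-x$ negates the matrix and changes the right-hand side by a modular function. So we may assume that the trace is $(a,a+1,a)$.

Use $6k$ variables, grouped into triples $(u_l,v_l,u'_l)$ for $l\in[2k]$. Let

$$K_1=(\{0,1\}\times\{0,1\}\times\{0\})^{2k},\qquad K_2=\{(1,1,0),(2,1,1),(2,2,2)\}^{2k}.$$

The greatest element of $K_1$ is the least element of $K_2$, so $K=K_1\cup K_2$ is a distributive sublattice. For $i\in K$, let $Z(i)$ be the set of variables whose coordinate in $i$ equals $1$. For $T\in\mathcal T$, let $Z_T=\{u_l\mid l\in T\}\cup\{v_l\mid l\notin T\}$. On $K_1$, define

$$g(i)=\min(|Z(i)|,2k)-[Z(i)=Z_T\text{ for some }T\in\mathcal F].$$

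This is submodular by the calculation in Case 1, because no two sets $Z_T$ differ by a single exchange. On $K_2$, let $g(i)$ count the triples other than $(2,2,2)$, which is a modular function. The two definitions agree on the common element, so $g$ is submodular on $K$. By Lemma 1, we may impose the rows

$$a\mathbf 1^Tx+x(Z(i))\le3ak+g(i)\qquad(i\in K).$$

Take the objective $(8k+1)a\mathbf 1^Tx+\sum_l(u_l+2v_l+u'_l)$ with threshold $(8k+1)3ak+4k$.

The least row says that $a\mathbf 1^Tx\le3ak$, and the sum over $l$ is at most $8k$. So a feasible integer point that reaches the threshold has $\mathbf 1^Tx=3k$. On this hyperplane, the rows in $K_2$ are equivalent to $u_l+v_l\le1$ and $v_l+u'_l\le1$ for all $l$. The threshold then forces $u_l=u'_l=1-v_l$.

For $T=\{l\mid u_l=1\}$ we have $\mathbf 1^Tx=2k+|T|$, so $T\in\mathcal T$. Conversely, the point defined in this way by any $T\in\mathcal T$ reaches the threshold and satisfies the rows in $K_2$. It satisfies the rows in $K_1$ exactly if $T\notin\mathcal F$. This establishes property 1 and completes the proof of Theorem 5. ∎

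## 6 Modular characteristic and Edmonds–Giles polyhedra

We finally turn to the other alternative in Theorem 1. Define $\delta^\pm(n)$ like $\delta(n)$, but allow integral bounds $c\le d$ of arbitrary sign.

**Theorem 6** *If $(A,L)$ does not have modular characteristic, then $\delta^\pm(n)=2^{\Theta(n\log n)}$. If it does, then $\delta^\pm=\delta$. In that case, each of (T1), (T2), (T3), type $(0,1,0)$ and the four types of Theorem 4 holds as soon as it holds for the $|E|$ traces on one arbitrary maximal chain of $L$.*

*Proof* The substitution $x\mapsto-x$ shows that $\delta^\pm$ is at least the value of $\delta$ for both $A$ and $-A$. If the characteristic is not modular, one of these matrices violates (C3). Theorem 2 gives the lower bound, and Hadamard's inequality gives the upper bound. If the characteristic is modular, an integral translation changes $f$ by an integral modular function. Hence $\delta^\pm=\delta$.

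For the last claim, let $v=\chi(\cdot,e)$, and let $(p_i)$ and $(q_j)$ be two maximal chains. We argue as in the Jordan–Hölder theorem. Modularity of $v$ gives

$$v(p_i\wedge q_j)-v(p_{i-1}\wedge q_j)=v\big(p_{i-1}\vee(p_i\wedge q_j)\big)-v(p_{i-1}).$$

As $j$ increases, the element $p_{i-1}\vee(p_i\wedge q_j)$ changes exactly once, from $p_{i-1}$ to $p_i$. Consider the matrix with entries

$$v(p_i\wedge q_j)-v(p_{i-1}\wedge q_j)-v(p_i\wedge q_{j-1})+v(p_{i-1}\wedge q_{j-1}).$$

Its row $i$ has one entry $v(p_i)-v(p_{i-1})$, and all other entries of that row are zero. The symmetric statement holds for its columns. So the traces of $e$ on the two chains have the same multiset of jumps. They also have the same first entry.

If one of these traces satisfies (T1), then they are equal, or they are $(a,a+h,a)$ and $(a,a-h,a)$. Each listed condition implies (T1) and is unaffected by this exchange. Each also passes to subwords, and every trace is a subword of a trace on a maximal chain. ∎

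By Theorems 3 and 6, $\delta^\pm(6)=1$ holds exactly for the consecutive $\{-1,0,1\}$-matrices of modular characteristic. Suppose in addition that $(*)$ holds, that rows $m$ and $M$ vanish, and that no column vanishes. The results of [7] quoted in Section 2 then show that $L$ is distributive and that $A$ is the matrix of an Edmonds–Giles system. Under these normalizations, integrality for six copies with bounds of arbitrary sign already forces the digraph.

Half-integrality does not force distributivity. On the diamond $M_3$, take the column with value $-1$ at the bottom, $0$ on the three atoms and $1$ at the top. Add a new least and a new greatest element with value $0$. This pair has modular characteristic and satisfies the same normalizations, and by Theorems 4 and 6 all its polytopes are half-integral.
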